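# Active Learning of Causal Graphs: A Short Proof of Soundness and Completeness for ALCAM

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment cannot confirm a causal graph, but it can rule one out. The ALCAM algorithm of Blondel (2023) starts from any set of candidate graphs with hidden confounders and rules out candidates until one is left. The main theorem about ALCAM says that this last candidate is the true graph. Its proof uses C-component factorizations to describe which candidates survive the first phase of the algorithm.

We give a proof that needs no such description. It rests on the soundness of do-calculus and of d-separation, and on one covariance identity. It shows that ALCAM returns the true graph exactly when none of its experiments meets a numerical cancellation. The original proof takes the absence of cancellations for granted. We prove that it holds for almost all parameters, and that no algorithm can do without a proviso of this kind. We also correct one step of the pseudocode and the bound on the number of tests.

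## 1 Introduction

### 1.1 Discovery of Causal Relations

Observation and expert knowledge usually leave several explanations of a system open. To choose among them we force some variables to chosen values and compare the outcome with what each explanation predicts. Such a process finds the truth if every experiment removes some explanation and no experiment removes the true one.

ALCAM (Blondel, 2023, Chapter 4) is a process of this kind. It first uses cheap interventions, each on a single value of the intervened variables. It then tests the edges, and finally the hidden confounders, on which the remaining candidates disagree. Theorem 33 of that work, which we call *the thesis*, asserts that the output is always the true graph. Theorem 34 bounds the number of experiments. The part of the thesis on dynamic causal networks is independent and is not discussed here.

### 1.2 Contributions

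Our starting point is that the last two phases of ALCAM work on *any* set that contains the true graph. It is therefore enough to follow the true graph through the run, without asking which other candidates are still present. This gives the following results.

- We prove soundness and completeness for arbitrary candidate sets, hidden confounders, finite domains and costs (Theorem 10). No lemma of the thesis is assumed. The proof uses neither C-component factorization, nor the ID algorithm, nor the completeness of do-calculus.
- We show that the total number of interventions and tests is smaller than the number of candidates (Theorem 11).

Read literally, the statements of the thesis need three corrections. Section 4.2 gives a counterexample for each.

- **"Always" must exclude exact cancellations.** The original proof treats it as given that a hedge, an edge or a confounder shows in the corresponding experiment (Section 4.1.3, Lemma 24 and Theorems 26–27 of the thesis). Faithfulness does not guarantee this. Under that same premise, Theorem 10 gives the full original conclusion. It also shows that the premise is necessary for the experiments performed, and that it holds almost everywhere.
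- **Candidates must be deleted individually.** This is the rule in the prose of Section 4.1.3 of the thesis, and it is the rule we analyse. The pseudocode deletes whole groups of candidates, which can lose the true graph.
- **The bound on tests must count every disputed edge and confounder.** The version in Theorem 34, which counts a disputed edge only if it involves a hedge, is false.

## 2 Background and Previous Work

### 2.1 Causal Models

**Definition 1 (Causal Model).** A causal model has a finite set $V$ of observed variables and a finite set $U$ of mutually independent hidden variables. Each variable has a finite domain with at least two values. Each $V_i\in V$ has observed parents $Pa(V_i)$, hidden parents $U_i\subseteq U$, and a probability table $p_i(v_i\mid pa_i,u_i)$. The parent relation is acyclic. The intervention $do(X=x)$ produces the distribution

$$P_x(v)=\mathbb E_U\Big[\prod_{V_i\notin X}p_i(v_i\mid pa_i,U_i)\Big]\qquad\text{for $v$ consistent with $x$.}\tag{1}$$

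The graph of the model has an *edge* $V_i\to V_j$ when $V_i\in Pa(V_j)$, and a *confounder* $V_i\leftrightarrow V_j$ when $U_i\cap U_j\neq\emptyset$.

Taking $X=\emptyset$ gives the observational distribution $P$. We adopt the usual convention that $P$ is positive, so that do-free expressions can be evaluated. By (1), $P_x(v)\ge P(v)>0$ for every $v$ consistent with $x$.

The *parameters* of a model are its tables and the distributions of its hidden variables. They range over a product of simplices, and "almost all" refers to Lebesgue measure on that product. We write $G_{\overline X}$ for the graph $G$ with all arrows into $X$, directed or bidirected, removed.

### 2.2 Do-calculus and Other Tools

The proof relies on three standard results.

- **(R1)** If $W$ d-separates two variables in the graph of a model, they are independent given $W$ (Pearl, 2000, Section 1.2.3).
- **(R2)** An expression derived from $P_x(Y)$ by probability calculus and the rules of do-calculus for $G$ equals $P_x(Y)$ in every positive model with graph $G$ (Pearl, 1995).
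- **(R3)** The zero set of a nonzero real polynomial has Lebesgue measure zero (Okamoto, 1973).

We also use two immediate consequences of definitions. First, if $G$ has no directed path from $X$ to $Y$, the third rule of do-calculus rewrites $P_x(Y)$ as $P(Y)$. Second, a *hedge* for $(X,Y)$ (Shpitser and Pearl, 2006) includes a subgraph that meets $X$ and whose childless vertices are all ancestors of $Y$. So a graph with a hedge has a directed path from $X$ to $Y$.

### 2.3 Causal Discovery with Interventions and Hidden Confounders

Kocaoglu, Shanmugam and Bareinboim (2017) learn the edges first and the confounders afterwards. The two confounder tests in ALCAM, one for adjacent and one for non-adjacent variables, are theirs. Elahi, Ghasemi and Kocaoglu (2024) note that a single comparison of seeing with doing covers both cases. We use that form of the test and prove what we need about it.

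The only earlier proof for ALCAM that we know of is the one in the thesis. It seeks graphical conditions under which single-value interventions distinguish ancestral relations, edges and confounders (Lemmas 20–23). From these it describes the output of the first phase (Lemmas 28 and 30), and then applies the tests to that output.

Following the true hypothesis through a shrinking set of candidates is the classical version-space argument (Mitchell, 1982). Lemma 9 below uses the polynomial method by which Meek (1995) showed that faithfulness is typical. Mazaheri, Zhang and Uhler (2026) study weaker non-cancellation assumptions for models without hidden confounders.

## 3 Distinguishability of Causal Graphs

### 3.1 Notation and Basic Lemmas

We use the following notation.

- $G^\star$ is the graph of the true model, and $P$, $P_x$ are its distributions.
- $\mathcal G$ is a set of candidate graphs on $V$ that contains $G^\star$.
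- $E=(X,x,Y)$ is the intervention that sets $X=x$ and observes a set $Y$ disjoint from $X$.

As in the thesis, experiments return exact distributions.

**Definition 2 (Predictions).** The *prediction* $\pi_G(E)$ of a graph $G$ is empty if $G$ has a hedge for $(X,Y)$. Otherwise it is the set of values, at $P$, of the do-free expressions for $P_x(Y)$ derivable by do-calculus in $G$.

The intervention $E$ *distinguishes* two graphs if their predictions are non-empty and different, or if one prediction is empty and the other is $\{P(Y)\}$.

A graph $G$ *passes* $E$ if $\pi_G(E)=\{P_x(Y)\}$, or if $\pi_G(E)=\emptyset$ and $P_x(Y)\ne P(Y)$. Otherwise it *fails* $E$.

These are the rules of the functions *Predictor*, *PowerOfIntervention* and *SelectGraphs* in the thesis. Part (a) of the next lemma is observed there as well.

**Lemma 3 (Single-Value Interventions).**

(a) If $E$ distinguishes two graphs, at least one of them fails $E$.

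(b) $G^\star$ fails $E$ if and only if $\pi_{G^\star}(E)=\emptyset$ and $P_x(Y)=P(Y)$.

*Proof:* (a) Suppose both graphs pass. If both predictions are non-empty, both equal $\{P_x(Y)\}$. If one is empty, then $P_x(Y)\neq P(Y)$, so the other is not $\{P(Y)\}$. In neither case does $E$ distinguish them.

(b) By (R2), a non-empty prediction of $G^\star$ equals $\{P_x(Y)\}$. The empty case is the definition of passing. ∎

### 3.2 Testing Edges

**Definition 4 (Edge Test).** A test of $V_i\to V_j$ is given by a set $D\subseteq V\setminus\{V_j\}$ and a value $w$ of $W=D\setminus\{V_i\}$. Hold $W$ at $w$. If $V_i\in D$, also set $V_i$ uniformly at random, which amounts to trying all its values. Let $\tilde P$ be the resulting distribution. The test reports *absent* if $V_i$ and $V_j$ are independent under $\tilde P$, and *present* otherwise.

We say that $D$ *separates* the pair in $G$ if $W$ d-separates $V_i$ from $V_j$ in $G_{\overline D}$.

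The set $D=V\setminus\{V_j\}$ separates the pair in every graph that lacks $V_i\to V_j$, because it leaves $V_i$ isolated. A common separating set therefore exists for any family of such graphs. This is why we never need to know that the candidates have the same ancestral relations.

**Lemma 5 (Absent Edges).** If $D$ separates the pair in $G^\star$, the test reports *absent*.

*Proof:* The manipulated model has graph $G^\star_{\overline D}$. By (R1), $V_i$ and $V_j$ are independent given $W$, and $W$ is constant. ∎

### 3.3 Testing Hidden Confounders

**Definition 6 (Confounder Test).** A test of $V_i\leftrightarrow V_j$ is given by a set $O\subseteq V\setminus\{V_i,V_j\}$ and a value $o$ of $O$. It reports *absent* if

$$P_o(v_i,v_j)=P_o(v_i)\,P_{o,v_i}(v_j)\qquad\text{for all }v_i,v_j,\tag{2}$$

and *present* otherwise.

Equation (2) says that, under $do(O=o)$, seeing $V_i=v_i$ and doing $V_i=v_i$ give $V_j$ the same distribution.

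**Lemma 7 (Absent Confounders).** Suppose that, in $G^\star$, $V_j\notin Pa(V_i)$ and $O=(Pa(V_i)\cup Pa(V_j))\setminus\{V_i\}$. If $G^\star$ lacks $V_i\leftrightarrow V_j$, the test reports *absent*.

*Proof:* The values $o$ and $v_i$ fix all observed parents of $V_i$ and $V_j$. Hence $a=p_i(v_i\mid pa_i,U_i)$ is a function of $U_i$ alone, and $b=p_j(v_j\mid pa_j,U_j)$ is a function of $U_j$ alone. Summing the remaining observed variables out of (1), children before parents, gives

$$P_o(v_i,v_j)=\mathbb E[ab],\qquad P_o(v_i)=\mathbb E[a],\qquad P_{o,v_i}(v_j)=\mathbb E[b].$$

So (2) says that $\operatorname{Cov}(a,b)=0$. This holds because $U_i$ and $U_j$ are disjoint, and therefore independent. ∎

**Remark:** For non-adjacent variables the thesis writes $P_o(v_j)$ in place of $P_{o,v_i}(v_j)$. This is the same test. In that case $b$ does not depend on $v_i$, so summing $\mathbb E[ab]$ over $v_i$ gives $P_o(v_j)=\mathbb E[b]$.

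### 3.4 Cancellations

By the three lemmas, an experiment can mislead us only when something present in $G^\star$ fails to show in the outcome.

**Definition 8 (Cancellation).** An experiment *cancels* in any of the following cases.

1. It is an intervention $E$ with $\pi_{G^\star}(E)=\emptyset$ and $P_x(Y)=P(Y)$.
2. It tests an edge of $G^\star$ and reports *absent*.
3. It tests a confounder of $G^\star$ and reports *absent*.

**Lemma 9 (Cancellations are Exceptional).** Fix the variables, their domains and their parents. For almost all parameters, $P$ is positive and no experiment cancels.

*Proof:* $P$ is positive in the interior of the parameter space. There are finitely many experiments, so it suffices to treat one. In each case we name a quantity $f$ that vanishes when the experiment cancels, and that is a polynomial in the parameters by (1). By (R3), it is enough to find one choice of parameters, possibly on the boundary, with $f\neq0$. Call two values in each domain $0$ and $1$.

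*Case 1.* The prediction is empty because there is a hedge or because no do-free expression is derivable. Either way, $G^\star$ has a directed path from $X$ to $Y$ (Section 2.2). Take a shortest one, $Z_0\to\dots\to Z_m$, so that only $Z_0$ lies in $X$. Name the values so that $x$ sets $Z_0=1$, and put
$$f=P_x(Z_m=1)-P(Z_m=1).$$
For $t\geq1$ let $Z_t$ be the indicator of $Z_{t-1}=1$, and let all other observed variables be constantly $0$. Then $f=1$.

*Case 2.* Put
$$f=\tilde P(V_i=1,V_j=1)-\tilde P(V_i=1)\,\tilde P(V_j=1).$$
Let $V_i$ be uniform whatever the values of its parents, and let $V_j$ be the indicator of $V_i=1$. This event has a probability $q\in(0,1)$, and $f=q-q^2\ne0$.

*Case 3.* Let $f$ be the difference of the two sides of (2) at $v_i=v_j=1$. Let some $L\in U_i\cap U_j$ be uniform, and let both $V_i$ and $V_j$ be the indicator of $L=1$. This event has a probability $q\in(0,1)$, and again $f=q-q^2\neq 0$. ∎

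## 4 Active Learning of Causal Graphs

### 4.1 The ALCAM Algorithm

The algorithm maintains a set $S$ of surviving candidates. An edge or confounder is *disputed* if it belongs to some but not all members of $S$. Line numbers refer to Algorithm 1 of the thesis.

---

**Algorithm ALCAM**

INPUT: the candidates $\mathcal G$, the distribution $P$, and the costs of intervening and observing.

OUTPUT: the final set $S$. Initially $S=\mathcal G$.

1. *(Lines 1–7.)* While *SelectIntervention* offers an intervention $E$, perform it and delete from $S$ the graphs that fail $E$.
2. *(Line 8.)* While some edge $V_i\to V_j$ is disputed, choose a minimal $D$ that separates the pair in all members of $S$ lacking the edge. Run the edge test, and keep the graphs that agree with its report.
3. *(Line 9.)* All members of $S$ now have the same parent sets. While some confounder $V_i\leftrightarrow V_j$ is disputed, name the pair so that $V_j\notin Pa(V_i)$. Run the confounder test with $O=(Pa(V_i)\cup Pa(V_j))\setminus\{V_i\}$, and keep the graphs that agree with its report.

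---

Costs enter only through the choice of $E$. ALCAM groups the candidates into maximal sets of pairwise non-distinguishable graphs, and prepares a cheapest list of interventions that splits these groups. *SelectIntervention* takes a cheapest sublist that splits one remaining group from the others, and offers the cheapest member of that sublist. If it has nothing to offer, the phase ends.

An intervention that distinguishes no two survivors is redundant in such a sublist, and we omit it even if its cost is zero. So **each intervention offered distinguishes two members of $S$**. We use nothing else about the selection or about when the phase ends.

**Theorem 10 (Soundness and Completeness).**

(a) For every model, every candidate set containing $G^\star$ and all costs, ALCAM halts. It returns $\{G^\star\}$ if and only if none of the experiments it performs cancels.

(b) Fix the variables, their domains and their parents. For almost all parameters, ALCAM returns $\{G^\star\}$ for every candidate set containing $G^\star$ and all costs.

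*Proof:* Every intervention deletes a candidate, by Lemma 3(a). Every test deletes a candidate, because it concerns something disputed. So ALCAM halts. At the end nothing is disputed, so $S$ has at most one member. It remains to show that an experiment performed while $G^\star\in S$ deletes $G^\star$ exactly when it cancels.

- For an intervention, this is Lemma 3(b).
- A test of something that $G^\star$ has deletes $G^\star$ exactly when it reports *absent*, that is, when it cancels.
- A test of something that $G^\star$ lacks does not cancel, and it keeps $G^\star$. In phase 2, $G^\star$ is one of the graphs in which $D$ separates the pair, so Lemma 5 applies. In phase 3, the common parent sets are those of $G^\star$, so Lemma 7 applies.

This proves (a). Part (b) follows by Lemma 9. ∎

**Theorem 11 (Number of Experiments).** Consider a run without cancellations. Let $\mathcal G_q$ be the set $S$ at the end of phase 1, and let $\Delta$ be the number of edges and confounders disputed in $\mathcal G_q$. Then ALCAM performs at most $|\mathcal G|-|\mathcal G_q|$ single-value interventions and at most $\min(\Delta,\,|\mathcal G_q|-1)$ tests. In total it performs at most $|\mathcal G|-1$ experiments.

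*Proof:* Every experiment deletes a candidate, and $G^\star$ is never deleted. Every test settles a dispute, and shrinking $S$ creates no new one. ∎

### 4.2 Why the Corrections Are Needed

The examples below are not part of the proof. They justify the three corrections listed in Section 1.2.

**Faithfulness is not enough, for any algorithm.** Let $X$ and $Y$ be binary, let the hidden variable $L$ be uniform on $\{-1,0,1\}$, and set

$$P(X=1\mid l)=\frac{2+l}{4},\qquad P(Y=1\mid x,l)=\frac{1+x+l^2}{4}.$$

The graph has both $X\to Y$ and $X\leftrightarrow Y$. Since $\operatorname{Cov}(L,L^2)=0$, the identity in the proof of Lemma 7 gives

$$P(Y=1\mid x)=P_x(Y=1)=\frac{5+3x}{12}.$$

Now take the unconfounded model $X\to Y$ in which $X$ is a fair coin and $P(Y=1\mid x)=(5+3x)/12$. The two models have different graphs but the same observational and interventional distributions. No algorithm is correct on both.

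Both models are faithful. For the first this holds even with $L$ included, because no two of $L,X,Y$ are independent, marginally or given the third:

- The tables show that $X$ depends on $L$, that $Y$ depends on $X$ given $L$, and that $Y$ depends on $L$ given $X$.
- Neither $P(Y=1\mid x)$ nor $P(Y=1\mid l)=(6+l+4l^2)/16$ is constant.
- Given either value of $Y$, the odds of $L=1$ against $L=-1$ are $3$ when $X=1$ and $1/3$ when $X=0$.

The first model also stays faithful after an intervention on either observed variable, since the other still depends on $L$.

**Deleting whole groups loses the true graph.** Keep the same $G^\star$, with $X\to Y$ and $X\leftrightarrow Y$. Let $L$ be uniform on $\{0,1\}$, with $P(X=1\mid l)=(1+2l)/4$ and $P(Y=1\mid x,l)=(1+x+l)/4$. For each $x\in\{0,1\}$ the three numbers

$$P_x(Y=1)=\frac{6+4x}{16},\qquad P(Y=1\mid x)=\frac{5+6x}{16},\qquad P(Y=1)=\frac{8}{16}$$

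are distinct. Add the candidates $G_1$, which has only $X\to Y$, and $G_2$, which has only $X\leftrightarrow Y$.

For an intervention on $Y$, all three graphs predict $\{P(X)\}$. For $(X,x,Y)$, the predictions of $G^\star$, $G_1$ and $G_2$ are $\emptyset$, $\{P(Y\mid x)\}$ and $\{P(Y)\}$. The groups are therefore $\{G^\star,G_1\}$ and $\{G_2\}$, and ALCAM intervenes on $X$. Both $G_1$ and $G_2$ fail.

Individual deletion leaves exactly $G^\star$. Keeping only the groups whose members all pass, as in Figure 4.4 of the thesis, leaves nothing. This failure persists under small changes of the parameters.

**Tests may be needed when there are no hedges.** Let $G^\star$ be $A\to B\to C$, and let the only other candidate $G'$ have the extra edge $A\to C$. Neither graph has a confounder or a hedge, so Theorem 34 of the thesis allows no tests.

In the absence of a hedge, a do-free expression is always derivable (Shpitser and Pearl, 2006), so no prediction is empty. The true model is also a model with graph $G'$ whose table for $C$ ignores $A$. By (R2), both graphs predict $\{P_x(Y)\}$ for every intervention. They are not distinguishable, and ALCAM performs one test. The same example contradicts Lemma 21 of the thesis, on which the original proof depends.

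## 5 Conclusions

ALCAM is correct because every experiment removes a candidate and only a cancellation can remove the true one. The argument does not depend on how interventions are priced or ordered. It therefore applies unchanged to any selection rule that offers interventions distinguishing two surviving candidates.

A correct graphical description of the candidates that survive the first phase is left for future work. It would help to predict the cost of a run, although soundness and completeness do not require it.
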